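# Order-Optimal Local Minima in Kernel Semi-Implicit Variational Inference with Matérn Kernels on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel semi-implicit variational inference (KSIVI) minimizes a nonconvex squared kernel Stein discrepancy (KSD), and its optimization theory stops at stationarity. We bound the loss itself. We consider a smooth positive target on the torus of fixed dimension $d$, and an equal-weight mixture of $n$ Gaussians with standard deviation $\sigma$. The kernel is Matérn with smoothness above $2$, so that the KSD is equivalent to an $H^{-\alpha}$ distance with $\alpha>d/2+1$. If the bandwidth is below a threshold that depends on the target but not on $n$, every second-order stationary point has loss $O(\max\{\sigma,n^{-1/d}\}^{2\alpha})$. For $\sigma\le n^{-1/d}$ and large $n$ we prove a matching lower bound, so **every local minimum is within a constant factor of the global minimum**. For arbitrary bandwidths, the upper bound holds at all second-order stationary points below a fixed loss level, and this restriction is necessary. Under the bandwidth condition and with $\sigma=n^{-\theta}$, $0<\theta\le 1/d$, all second-order stationary points have KL divergence $O(n^{-2+3d\theta})$. Perturbed stochastic gradient descent then reaches these loss and KL bounds from any initialization in polynomially many steps, with high probability.

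## 1 Introduction

Semi-implicit variational inference approximates a posterior by mixing an explicit conditional layer over a latent variable (Yin & Zhou, 2018). Evaluating the resulting density is costly or impossible, which has led to objectives based on scores (Yu & Zhang, 2023). Cheng et al. (2024) observed that the squared kernel Stein discrepancy (KSD) can be estimated from conditional scores alone. Their method, KSIVI, is a single stochastic gradient loop.

They proved that this loop finds an approximate stationary point. They left convergence of the loss open, and they listed stationary points far from the target as a limitation. The same difficulty arises when the conditional layer is a point mass. Optimal point sets for kernel discrepancies can be far more accurate than independent samples (Brauchart et al., 2014), but optimizers return local minima. Chen et al. (2025) ask why these local minima perform so well.

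A full answer requires more than showing that local minima have small loss. Independent samples already give loss of order $1/n$, while the optimum for a smooth kernel can be an arbitrarily high power of $1/n$. The question is whether local minima reach that order.

We prove that they do, for smooth positive targets on the torus, Matérn kernels of smoothness above $2$, and mixing distributions that are uniform on $n$ atoms.

- **A gap in the landscape.** For any bandwidth, a second-order stationary point has loss either above a constant or at most $C\max\{\sigma,n^{-1/d}\}^{2\alpha}$. For $\sigma\le n^{-1/d}$ the latter is the optimal order.
- **No bad local minima.** Below a bandwidth threshold independent of $n$, the second bound always holds.
- **Density accuracy and convergence in loss.** For such bandwidths, a wider conditional layer gives KL divergence close to $n^{-2}$ at every local minimum. For $\sigma=n^{-1/d}$, perturbed KSIVI attains the optimal order of the loss in $\mathrm{poly}(n)$ iterations.

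The main step is a regularity theorem. If the means of a stable configuration are evenly spread at one small scale, then they are evenly spread at half that scale, all the way down to a constant multiple of $\max\{\sigma,n^{-1/d}\}$.

## 2 Background

**Notations.** Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with Fourier coefficients $\hat u(\omega)$ indexed by $\omega\in2\pi\mathbb Z^d$. The norm of $H^t$ is given by $\|u\|_t^2=\sum_\omega(1+|\omega|^2)^t|\hat u(\omega)|^2$. The $L^2$ pairing and its extension to distributions are written $\langle\cdot,\cdot\rangle$. The score of a density $p$ is $s_p=\nabla\log p$. For $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_h$ be the grid of half-open cubes of side $h$. Unless stated otherwise, constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $d$, the target and the kernel.

### 2.1 Kernel Stein Discrepancy

For a kernel $k$ and a target $p$, the Stein kernel is

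$$k_p(x,y)=s_p(x)\cdot s_p(y)\,k+s_p(x)\cdot\nabla_yk+s_p(y)\cdot\nabla_xk+\nabla_x\cdot\nabla_yk .$$

The squared KSD is $\mathrm{KSD}(q\|p)^2=\iint k_p\,dq\,dq$ (Liu et al., 2016; Chwialkowski et al., 2016).

### 2.2 Kernel Semi-Implicit Variational Inference

Let $q_\phi(x)=\int q_\phi(x|z)\,q(dz)$. For independent draws $(x,z)$ and $(x',z')$ from the joint law, Cheng et al. (2024) use the identity

$$\mathrm{KSD}(q_\phi\|p)^2=\mathbb E\big[k(x,x')\,f\cdot f'\big],\qquad f=s_p(x)-s_{q_\phi(\cdot|z)}(x),\tag{1}$$

where $f'$ is defined likewise. KSIVI differentiates (1) by reparameterization.

## 3 Method

### 3.1 Training Objective

We take $z$ uniform on $\{1,\dots,n\}$ and set

$$x=m_z+\sigma\xi \pmod{\mathbb Z^d},\qquad \xi\sim\mathcal N(0,I),\qquad 0\le\sigma\le1.$$

The parameters are $\phi=(m_1,\dots,m_n)\in\mathbb R^{nd}$. Write

$$\mathcal L(\phi)=\mathrm{KSD}(q_\phi\|p)^2,\qquad \mu=\frac1n\sum_i\delta_{m_i},\qquad \tau=\max\{\sigma,n^{-1/d}\}.$$

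The case $\sigma=0$ is the objective of KSD descent (Korba et al., 2021).

Our results on local minima also cover two other parameterizations. If $\sigma$ is trained, a joint local minimum is a local minimum in $\phi$. If the means come from a network with a trainable linear last layer, a local minimum in the weights is a local minimum in $\phi$ whenever the $n$ feature vectors entering that layer are linearly independent.

### 3.2 Practical Implementation

For $\sigma>0$, let $g_\sigma$ be the density of $\sigma\xi$ modulo $\mathbb Z^d$. The conditional score equals $\nabla\log g_\sigma(\sigma\xi)$, which does not depend on $\phi$. We add Gaussian noise to the KSIVI update so that it escapes saddle points.

> **Algorithm 1: Perturbed KSIVI**
>
> **Input:** any $\phi_0$, step size $\eta$, noise level $\zeta$, number of iterations $T$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $(z,\xi)$ and $(z',\xi')$ independently, and form $x,x',f,f'$.
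> 2. Compute $\hat g_t=\nabla_\phi[k(x,x')\,f\cdot f']$ at $\phi_t$.
> 3. Set $\phi_{t+1}=\phi_t-\eta(\hat g_t+\zeta u_t)$ with $u_t\sim\mathcal N(0,I_{nd})$.

## 4 Theoretical Results

Two assumptions hold throughout.

**Assumption 4.1.** The target $p$ is a positive $C^\infty$ density on $\mathbb T$.

**Assumption 4.2.** For some $\lambda>0$ and some real $\alpha>d/2+1$,

$$k(x,y)=\sum_\omega(\lambda^2+|\omega|^2)^{-\alpha-1}e^{i\omega\cdot(x-y)} .$$

The target may have any number of modes. Up to normalization, $k$ is the periodized Matérn kernel with bandwidth $1/\lambda$ and smoothness $\alpha+1-d/2>2$. It is $C^4$, so $k_p$ and $\mathcal L$ are $C^2$.

**Definition 4.3.** Let $\varepsilon_n=n^{-4-2\alpha/d}$. A point $\phi$ is *stable* if $\|\nabla\mathcal L(\phi)\|\le\varepsilon_n$ and $\nabla^2\mathcal L(\phi)\succeq-\varepsilon_nI$. It is *$h$-regular* if

$$\tfrac12\min p\le h^{-d}\mu(Q)\le2\max p\qquad\text{for all }Q\in\mathcal Q_h .$$

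Every local minimum is stable, and every point is $1$-regular. Our first theorem holds for all bandwidths.

**Theorem 4.4.** There are $\delta_0,C>0$ such that the following holds for all $n\ge1$ and $\sigma\in[0,1]$. Every stable point with $\mathcal L(\phi)\le\delta_0$ satisfies

$$\mathcal L(\phi)\le C\tau^{2\alpha},$$

and is $h$-regular for some dyadic $h\in[\tau,C\tau]$.

For narrow kernels, the condition on the loss can be dropped.

**Theorem 4.5.** There is $\lambda_0=\lambda_0(p,d,\alpha)$ such that, for each $\lambda\ge\lambda_0$, the conclusions of Theorem 4.4 hold at every stable point. If $p$ is uniform, this is true for every $\lambda>0$.

**Proposition 4.6.** There are $c,n_0>0$ such that $\min_\phi\mathcal L\ge c\,n^{-2\alpha/d}$ whenever $n\ge n_0$ and $\sigma\le n^{-1/d}$.

These two statements give our main result.

**Corollary 4.7.** Let $\lambda\ge\lambda_0$, $n\ge n_0$ and $0\le\sigma\le n^{-1/d}$. Every stable point, and hence every local minimum, satisfies

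$$\mathcal L(\phi)\asymp\min\mathcal L\asymp n^{-2\alpha/d}.$$

A wider conditional layer gives a guarantee for the density.

**Theorem 4.8.** Let $\lambda\ge\lambda_0$ and $\sigma=n^{-\theta}$ with $0<\theta\le1/d$. Every stable point satisfies

$$\mathrm{KL}(q_\phi\|p)\le C_\theta\,n^{-2+3d\theta}.$$

**Theorem 4.9.** Under the hypotheses of Theorem 4.8, let $\delta\in(0,1)$. There are $\eta,\zeta$ and $T\le C(n\log(2/\delta))^C$ such that, from any initialization, one of the iterates of Algorithm 1 is stable with probability at least $1-\delta$. That iterate satisfies Theorems 4.5 and 4.8. If $\theta=1/d$ and $n\ge n_0$, its loss is at most $C\min\mathcal L$.

Some restriction on the bandwidth or on the loss is needed.

**Proposition 4.10.** For every $\lambda>0$ there are a target satisfying Assumption 4.1 and constants $c,\sigma_0>0$ such that, for all $n$ and all $\sigma\le\sigma_0$, the loss has a strict local minimum with value at least $c$.

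The argument also applies to the maximum mean discrepancy (MMD).

**Corollary 4.11.** Let $\mathcal L$ instead be the squared MMD between $q_\phi$ and $p$, for the kernel with Fourier coefficients $(\lambda^2+|\omega|^2)^{-\alpha}$. Then Theorem 4.4 and Proposition 4.6 remain true. If $p$ is uniform, the condition $\mathcal L\le\delta_0$ can be dropped.

All proofs are in Appendix A. They study the potential $\psi$ that drives the means. At an $h$-regular point, the first-order condition gives $\mathcal L\lesssim h^{2\alpha}$, so the task is to prove regularity.

To use the second-order condition, we move a few nearby means with coefficients that annihilate low-degree polynomials. Such a motion costs almost no interaction energy, which forces $\Delta\psi$ to be nearly nonnegative at most means. If regularity failed at a small scale much larger than $\tau$, rescaling would produce a nonuniform measure on $\mathbb R^d$ whose potential has zero gradient and nonnegative Laplacian on its support. A Liouville theorem rules this out.

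## 5 Related Works

Cheng et al. (2024) prove convergence of KSIVI to first-order stationarity on $\mathbb R^d$, for general smooth generators. Yu et al. (2026) add generalization bounds and a hierarchical extension. Our setting is narrower, and in it we control the value of the loss. Korba et al. (2021) show that KSD descent can be trapped on symmetry sets of the target. Proposition 4.10 is an instance of that phenomenon.

Quantization rates for kernel discrepancies have been studied for optimal or specially constructed configurations (Brauchart et al., 2014; Xu et al., 2022; Colasanto et al., 2026). The closest works to ours concern stationary configurations:

- Sloan & Womersley (2009) show that a stationary point of their spherical design functional is a design if its mesh norm is small. Lemma A.3 is analogous. Our main task is to derive the mesh condition from stability.
- Chen et al. (2025) show that stationary MMD points whose MMD tends to zero integrate fixed RKHS functions with error of smaller order than the MMD. They also analyze a descent with noise injection.
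- Logarajah et al. (2026) exclude spurious minima of weighted MMD for well-specified, finitely supported targets and extended totally positive kernels.
- Chizat et al. (2026) prove local convergence rates for mean-field flows of higher-order Sobolev discrepancies.

We know of no earlier result giving the optimal order in $n$ at all local minima for kernels of arbitrarily high Sobolev order.

Several of our tools are borrowed. Second-order conditions on the potential appear in Balagué et al. (2013). Improvement across scales by compactness follows Avellaneda & Lin (1987), and Rota Nodari & Serfaty (2015) descend through scales to prove equidistribution of global Coulomb minimizers. Inequality (3) is a scattered-zeros estimate in the style of Madych & Potter (1985). Proposition 4.6 uses the Cassels–Montgomery argument (Montgomery, 1994).

## 6 Conclusion

For smooth positive targets on the torus and sufficiently narrow Matérn kernels of smoothness above $2$, nonconvexity costs KSIVI only a constant factor when $\sigma\le n^{-1/d}$ and $n$ is large. Second-order stability forces the means to spread evenly at the finest possible scale, and first-order stationarity turns that spread into the optimal rate.

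## 7 Limitation

The dimension is fixed, and the constants come from compactness arguments, so they are not explicit. We do not treat targets on $\mathbb R^d$, continuous mixing distributions, the Gaussian kernel, or kernels of smoothness at most $2$. We do not know whether the exponent in Theorem 4.8 is sharp. The polynomial in Theorem 4.9 has not been optimized.

## References

- Avellaneda, M. and Lin, F.-H. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 1987.
- Balagué, D., Carrillo, J. A., Laurent, T., and Raoul, G. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 2013.
- Brauchart, J. S., Saff, E. B., Sloan, I. H., and Womersley, R. S. QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.*, 2014.
- Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X., and Oates, C. J. Stationary MMD points. arXiv:2505.20754, 2025.
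- Cheng, Z., Yu, L., Xie, T., Zhang, S., and Zhang, C. Kernel semi-implicit variational inference. *ICML*, 2024.
- Chizat, L., Colombo, M., Colombo, R., and Fernández-Real, X. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- Chwialkowski, K., Strathmann, H., and Gretton, A. A kernel test of goodness of fit. *ICML*, 2016.
- Colasanto, F., Focardi, M., Fornasier, M., and Mattesini, F. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.
- Jin, C., Netrapalli, P., Ge, R., Kakade, S. M., and Jordan, M. I. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM*, 2021.
- Korba, A., Aubin-Frankowski, P.-C., Majewski, S., and Ablin, P. Kernel Stein discrepancy descent. *ICML*, 2021.
- Liu, Q., Lee, J., and Jordan, M. I. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.
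- Logarajah, T. J., Knoblauch, J., and Sharrock, L. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
- Madych, W. R. and Potter, E. H. An estimate for multivariate interpolation. *J. Approx. Theory*, 1985.
- Montgomery, H. L. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.
- Rota Nodari, S. and Serfaty, S. Renormalized energy equidistribution and local charge balance in 2D Coulomb systems. *IMRN*, 2015.
- Schmeisser, H.-J. and Triebel, H. *Topics in Fourier Analysis and Function Spaces*. Wiley, 1987.
- Sloan, I. H. and Womersley, R. S. A variational characterisation of spherical designs. *J. Approx. Theory*, 2009.
- Xu, L., Korba, A., and Slepčev, D. Accurate quantization of measures via interacting particle-based optimization. *ICML*, 2022.
- Yin, M. and Zhou, M. Semi-implicit variational inference. *ICML*, 2018.
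- Yu, L. and Zhang, C. Semi-implicit variational inference via score matching. *ICLR*, 2023.
- Yu, L., Cheng, Z., Zhang, S., and Zhang, C. A kernel approach for semi-implicit variational inference. arXiv:2601.12023, 2026.

## A Proofs

### A.1 Preliminaries

Set $r=\alpha-1>d/2$, so that finite measures lie in $H^{-r}$. Define

$$G=e^{\sigma^2\Delta/2},\qquad K=(\lambda^2-\Delta)^{-\alpha-1},\qquad Du=\nabla u-s_pu=p\nabla(u/p),\qquad A=D^*KD,$$

where $D^*f=-p^{-1}\operatorname{div}(pf)$. The integral kernel of $A$ is $k_p$, and $Ap=0$. We write

$$q=q_\phi=G\mu,\qquad \rho=q-p,\qquad w=Aq=A\rho,\qquad \psi=Gw.$$

Thus $\mathcal L=\langle\rho,w\rangle$.

Let $\Pi_j$, $j\ge0$, be smooth Littlewood–Paley blocks. Let $B^t_a$ be the Besov space with norm $\sup_j2^{jt}\|\Pi_ju\|_{L^a}$. We use Bernstein's inequality and two standard facts about the scales $H^t$, $B^t_1$ and $B^t_\infty$ (see Schmeisser & Triebel, 1987):

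- Multiplication by a smooth function is bounded on each space.
- A Fourier multiplier satisfying $|\partial^\beta m(\omega)|\le C_\beta|\omega|^{c-|\beta|}$ for all $\beta$ and $|\omega|\ge1$ maps index $t$ boundedly to index $t-c$.

The Bessel kernel of order $r$ is square integrable and decays exponentially. Young's inequality over the grid therefore gives, on $\mathbb T$ or on $\mathbb R^d$,

$$h^d\sum_{Q\in\mathcal Q_h}\sup_Q|g|^2\lesssim\|(1-h^2\Delta)^{r/2}g\|_{L^2}^2 .\tag{2}$$

Suppose that $g\in H^\alpha$ and that the closure of each cube contains a point where $|g|\le e$, with $e=0$ in the case of $\mathbb R^d$. Applying (2) to $\nabla g$ gives

$$\|g\|_{L^2}^2\lesssim e^2+h^2\|(1-h^2\Delta)^{r/2}\nabla g\|_{L^2}^2.$$

For every $\delta>0$ we have $y(1+y)^r\le\delta+C_\delta y^\alpha$ on $y\ge0$. Taking $y=h^2|\omega|^2$ and absorbing the $\delta$ term yields

$$\|g\|_{L^2}\lesssim e+h^\alpha\|(-\Delta)^{\alpha/2}g\|_{L^2}.\tag{3}$$

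The constants in (2) and (3) depend only on $d$ and $\alpha$.

**Lemma A.1.**

(i) $\mathcal L\asymp\|\rho\|_{-\alpha}^2$.

(ii) In each of the three scales, $A$ gains $2\alpha$ derivatives, and $(-\Delta)^\alpha A=I+E$, where $E$ gains one derivative.

(iii) If $\sigma\le h$, then

$$\mathcal L\lesssim h^{2-2\alpha}\|\nabla\psi\|_{L^2}^2+\sum_{|\omega|>1/h}|\omega|^{2\alpha}|\hat w(\omega)|^2 .$$

*Proof.* (i) We have $\mathcal L\asymp\|D\rho\|_{-\alpha-1}^2\lesssim\|\rho\|_{-\alpha}^2$. For $u$ of mean zero,

$$\|u\|_{-\alpha}\lesssim\|\nabla u\|_{-\alpha-1}\lesssim\|Du\|_{-\alpha-1}+\|u\|_{-\alpha-1}.$$

The embedding $H^{-\alpha}\subset H^{-\alpha-1}$ is compact. Also $D$ is injective on mean-zero distributions, since its kernel is spanned by $p$. The usual compactness argument removes the last term.

(ii) Expanding $D^*KD$ gives $-\Delta K$ plus terms containing $K$ and at most one derivative. Those terms gain $2\alpha+1$ derivatives. The multiplier $(-\Delta)^{\alpha+1}K-I$ has order $-2$.

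(iii) Since $\rho$ has mean zero, $\mathcal L\lesssim\|\rho\|_{-\alpha}\|(-\Delta)^{\alpha/2}w\|_{L^2}$. By (i), $\mathcal L\lesssim\sum_\omega|\omega|^{2\alpha}|\hat w|^2$. For $|\omega|\le1/h$, use $|\hat w|\le e^{1/2}|\hat\psi|$ and $|\omega|^{2\alpha}\le h^{2-2\alpha}|\omega|^2$. ∎

Put $e_n=n\varepsilon_n$. For $h\ge n^{-1/d}$ we have $e_n\le n^{-3}h^{2\alpha}$. Let $\ell=\lfloor r\rfloor+1$, and let $N_0$ be the dimension of the space of polynomials of degree less than $\ell$ on $\mathbb R^d$.

**Lemma A.2.** At a stable point the following hold.

(i) For every $i$, $|\nabla\psi(m_i)|\le e_n$ and $\Delta\psi(m_i)\ge-C/n$.

(ii) In any cube of side $h\le1$, at most $N_0$ of the means, counted with multiplicity, satisfy

$$\Delta\psi(m_i)<-\frac Cn\,h^{2\ell}\max\{h,\sigma\}^{2r-d-2\ell}-d\,e_n .$$

*Proof.* Let $k_{p,\sigma}$ be $k_p$ smoothed by $G$ in both variables. Then $\mathcal L=n^{-2}\sum_{i,j}k_{p,\sigma}(m_i,m_j)$. Differentiation gives $\nabla_{m_i}\mathcal L=\frac2n\nabla\psi(m_i)$ and

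$$v^\top\nabla^2\mathcal L\,v=\frac2n\sum_iv_i^\top\nabla^2\psi(m_i)v_i+2\langle G\chi_v,AG\chi_v\rangle,\qquad \chi_v=\frac1n\sum_iv_i\cdot\nabla\delta_{m_i}.\tag{4}$$

Fix a unit vector $c\in\mathbb R^n$. Take $v_i$ to be $c_i$ times a coordinate vector, and sum (4) over the $d$ coordinates. Stability and Lemma A.1(ii) give

$$\sum_ic_i^2\,\Delta\psi(m_i)\ge-\frac Cn\Big\|G\sum_ic_i\delta_{m_i}\Big\|_{-r}^2-d\,e_n .\tag{5}$$

Taking $c$ supported on one index completes (i).

For (ii), take any $N_0+1$ means in the cube and lift them to a cube in $\mathbb R^d$. There is a unit vector $c$, supported on their indices, with $\sum_ic_iP(m_i)=0$ for all polynomials $P$ of degree less than $\ell$. By Taylor's formula, the Fourier coefficients of $\sum_ic_i\delta_{m_i}$ are $O(\min\{1,h|\omega|\}^\ell)$. The squared norm in (5) is therefore at most

$$C\sum_{\omega\ne0}|\omega|^{-2r}\min\{1,h|\omega|\}^{2\ell}e^{-\sigma^2|\omega|^2}\lesssim h^{2\ell}\max\{h,\sigma\}^{2r-d-2\ell}.$$

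For $h\ge\sigma$, this follows by splitting the sum at $|\omega|=1/h$ and using $\ell>r>d/2$. For $h<\sigma$, bound the minimum by $h|\omega|$. By (5), the chosen means cannot all satisfy the inequality in (ii). ∎

### A.2 Proof of Theorem 4.4

Fix $\gamma=\frac12\min\{1,2r-d\}$, and write $[\cdot]_\gamma$ for the Hölder seminorm.

**Lemma A.3.** If a stable point is $h$-regular and $h\ge\tau$, then

$$\|\nabla\psi\|_{L^\infty}+h\|\nabla^2\psi\|_{L^\infty}+h^{1+\gamma}[\nabla^2\psi]_\gamma\lesssim h^{2\alpha-1},\qquad \mathcal L\lesssim h^{2\alpha}.$$

*Proof.* Put $b_j=1+(2^jh)^d$. The kernel of $\Pi_j$ is bounded by the periodization of $C2^{jd}(1+2^j|x|)^{-d-1}$. Summing over cubes and using $\mu(Q)\lesssim h^d$ gives $\|\Pi_j\mu\|_{L^\infty}\lesssim b_j$. Also $\|\Pi_j\mu\|_{L^1}\lesssim1$.

Split $\mu$ at frequency $1/h$. The low part has norm $O(1)$ in $B^0_\infty$, and the high part has norm $O(h^d)$ in $B^{-d}_\infty$. Since $G$ is a contraction in all these spaces, Lemma A.1(ii) gives

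$$\|\Pi_jw\|_{L^\infty}\lesssim2^{-2\alpha j}b_j,\qquad \|\Pi_jw\|_{L^1}\lesssim2^{-2\alpha j},\qquad \|\Pi_jE\rho\|_{L^\infty}\lesssim2^{-j}b_j .\tag{6}$$

Write $\psi=\psi_{\rm lo}+\psi_{\rm hi}$, where $\psi_{\rm lo}$ collects the blocks with $2^j\le\delta/h$ and $\delta$ is a small constant. For $t\in\{1,2,2+\gamma\}$ we have $t<2\alpha-d$, so

$$\sum_{2^j>\delta/h}2^{jt}\|\Pi_j\psi\|_{L^\infty}\le C_\delta h^{2\alpha-t}.$$

This proves the derivative bounds for $\psi_{\rm hi}$.

Every point of $\mathbb T$ is within $\sqrt d\,h$ of a mean. By Lemma A.2(i) and Bernstein's inequality,

$$\|\nabla\psi_{\rm lo}\|_{L^\infty}\le e_n+\|\nabla\psi_{\rm hi}\|_{L^\infty}+C\delta\|\nabla\psi_{\rm lo}\|_{L^\infty}.$$

Choose $\delta$ with $C\delta\le\frac12$. Then $\|\nabla\psi_{\rm lo}\|_{L^\infty}\lesssim h^{2\alpha-1}$, and Bernstein's inequality gives the higher derivative bounds.

Finally, (6) implies $\|\Pi_jw\|_{L^2}^2\lesssim2^{-4\alpha j}b_j$. Since $2\alpha>d$, both terms in Lemma A.1(iii) are $O(h^{2\alpha})$. ∎

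The next lemma is the Liouville theorem. For bounded $u$ on $\mathbb R^d$ and $t>0$, the distribution $(-\Delta)^tu$ is defined by duality, because $(-\Delta)^t$ maps Schwartz functions into $L^1$.

**Lemma A.4.** Let $\nu$ be a nonnegative measure on $\mathbb R^d$ whose masses on closed unit lattice cubes are positive and uniformly bounded above. Let $u\in C^1(\mathbb R^d;\mathbb R^d)$ be bounded. Suppose that

$$(-\Delta)^\alpha u=\nabla\nu,\qquad u=0\ \text{ and }\ \operatorname{div}u\ge0\ \text{ on }\operatorname{supp}\nu .$$

Then $u=0$.

*Proof.* Let $\kappa=\lfloor d/4\rfloor+1$, so that $4\kappa>d$ and $\kappa<\alpha$. For $R\ge1$ set

$$P(x)=(1+|x|^2/R^2)^\kappa,\qquad f=u/P\in L^2(\mathbb R^d).$$

Let $M_\beta$ be the multiplier with symbol $(-i\partial_\omega)^\beta|\omega|^{2\alpha}$. As $|\omega|^{2\alpha}$ is $C^{2\kappa}$, Leibniz's rule on the Fourier side gives

$$(-\Delta)^\alpha(Pf)=\sum_{|\beta|\le2\kappa}\frac{\partial^\beta P}{\beta!}\,M_\beta f .$$

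This holds first for Schwartz $f$. It extends to $f\in L^2$ because $P(-\Delta)^\alpha g\in L^2$ for every Schwartz test function $g$. Dividing by $P$ yields

$$(-\Delta)^\alpha f+E_Rf=P^{-1}\nabla\nu,\qquad E_R=\sum_{\beta\ne0}\frac{\partial^\beta P}{\beta!\,P}M_\beta .\tag{7}$$

Each coefficient of $E_R$ is $O(1/R)$, together with all its derivatives. Hence $E_R:H^t\to H^{t-2\alpha+1}$ has norm at most $C_t/R$.

The right side of (7) is the functional

$$g\longmapsto-\int\operatorname{div}(g/P)\,d\nu .$$

Both $1/P$ and its gradient lie in $L^2(\nu)$. By (2) with $h=1$, the $L^2(\nu)$ norms of $g$ and $\nabla g$ are at most $C\|g\|_\alpha$. This formula therefore defines a bounded functional on $H^\alpha$.

Equation (7) now shows that $f\in H^t$ implies $f\in H^{\min\{\alpha,t+1\}}$. Starting from $t=0$, we obtain $f\in H^\alpha$. Pairing (7) with $f$ gives

$$\|(-\Delta)^{\alpha/2}f\|_{L^2}^2\le\frac CR\|f\|_\alpha^2-\int\big(P^{-2}\operatorname{div}u+u\cdot\nabla P^{-2}\big)\,d\nu\le\frac CR\|f\|_\alpha^2 .$$

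The function $f$ vanishes somewhere in each closed unit cube. By (3), $\|f\|_\alpha\le C\|(-\Delta)^{\alpha/2}f\|_{L^2}$. The constants in these last two inequalities do not depend on $R$. Taking $R$ large forces $f=0$. ∎

**Proposition A.5.** There are $C_*\ge2$ and a dyadic $h_*>0$ such that every stable $h$-regular point with $C_*\tau\le h\le h_*$ is $(h/2)$-regular.

*Proof.* Otherwise there is a sequence of stable $h$-regular points with $h\to0$ and $\tau/h\to0$, none of which is $(h/2)$-regular. Along it, $\sigma/h\to0$ and $nh^d\to\infty$. We suppress the sequence index.

Choose a cube $Q'\in\mathcal Q_{h/2}$ that violates regularity, and let $y$ be the lower corner of its parent. Lift all objects periodically to $\mathbb R^d$ and set

$$\nu_h(B)=h^{-d}\mu(y+hB),\qquad u_h(x)=h^{1-2\alpha}\nabla\psi(y+hx).$$

By Lemma A.3, $u_h$ is bounded in $C^{1,\gamma}(\mathbb R^d)$. Pass to a subsequence along which $y\to y_\infty$ in $\mathbb T$, $\nu_h\to\nu$ vaguely, $u_h\to u$ in $C^1_{\rm loc}$, and the cube $(Q'-y)/h$ is fixed.

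The field $u$ is curl-free, and $u$ and $\nabla u$ are bounded. Regularity implies that $\nu$ satisfies the mass conditions of Lemma A.4. We check the remaining conditions.

*Step 1: $u=0$ on $\operatorname{supp}\nu$.* Each point of the support is a limit of rescaled means. At those means, $|u_h|\le h^{1-2\alpha}e_n\to0$.

*Step 2: $\operatorname{div}u\ge0$ on $\operatorname{supp}\nu$.* Suppose not. Then there is an open cube $B$ of side at most $1$, with $\nu(B)>0$, on which eventually $\operatorname{div}u_h\le-c<0$.

The cube $y+hB$ contains $nh^d\nu_h(B)\to\infty$ means, and each of them has $\Delta\psi(m_i)\le-ch^{2r}$. By Lemma A.2(ii), all but $N_0$ of them satisfy

$$h^{-2r}\Delta\psi(m_i)\ge-\frac{C}{nh^d}-d\,h^{-2r}e_n .$$

The right side tends to zero, which is a contradiction.

*Step 3: the equation.* For a Schwartz function $g$, let $g_h$ be the periodization of $h^{-d}g((\cdot-y)/h)$. Lemma A.1(ii) gives

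$$(-\Delta)^\alpha\psi=G^2\mu-Gp+GE\rho .$$

Testing against $g_h$ and rescaling,

$$\int u_h\cdot\nabla(-\Delta)^{r}g\,dx=\int e^{(\sigma/h)^2\Delta}g\,d\nu_h-\langle Gp,g_h\rangle+\langle E\rho,Gg_h\rangle .$$

The left side converges by dominated convergence. The first two terms on the right converge to $\int g\,d\nu-p(y_\infty)\int g\,dx$, using the uniform local mass bounds.

For the last term, $\|\Pi_jg_h\|_{L^1}\le C_g/b_j$. Thus (6) gives $|\langle\Pi_jE\rho,Gg_h\rangle|\le C_g2^{-j}$. For each fixed $j$ this quantity tends to zero, because $\|\rho\|_{-\alpha}\lesssim h^\alpha$ by Lemmas A.1 and A.3. Hence the sum over $j$ tends to zero, and

$$\nu-p(y_\infty)=-\operatorname{div}(-\Delta)^{r}u .\tag{8}$$

Since $u$ is curl-free, taking the gradient gives $\nabla\nu=(-\Delta)^\alpha u$.

Lemma A.4 now gives $u=0$, and (8) gives $\nu=p(y_\infty)\,dx$. This limit does not charge cube boundaries, so

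$$(h/2)^{-d}\mu(Q')\longrightarrow p(y_\infty)\in[\min p,\max p].$$

This contradicts the choice of $Q'$. ∎

*Proof of Theorem 4.4.* If $\mathcal L\to0$ and $\sigma\to0$ along a sequence, then $\mu\to p$ weakly by Lemma A.1(i). The masses of the finitely many cubes of $\mathcal Q_{h_*}$ then converge. So there are $\delta_0>0$ and $0<\tau_0\le h_*/C_*$ such that $\mathcal L\le\delta_0$ and $\tau\le\tau_0$ imply $h_*$-regularity.

In that case, apply Proposition A.5 repeatedly until $C_*\tau/2\le h<C_*\tau$. If instead $\tau>\tau_0$, take $h=1$. In both cases $h\in[\tau,C\tau]$, and Lemma A.3 bounds the loss. ∎

### A.3 Proof of Theorem 4.5

Consider the diffusion generator

$$\mathcal Ag=p^{-1}\operatorname{div}(p^2\nabla g)=p\,\Delta g+2\nabla p\cdot\nabla g .$$

Its adjoint is $-pD^*D$, which annihilates $p$. The next lemma says that this diffusion strictly decreases the KSD when the kernel is narrow.

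**Lemma A.6.** There is $\lambda_0=\lambda_0(p,d,\alpha)$ such that, for $\lambda\ge\lambda_0$, every nonzero $u\in H^{-r}$ of mean zero satisfies $\langle pD^*Du,Au\rangle>0$. For uniform $p$, this holds for every $\lambda>0$.

*Proof.* In this proof, constants do not depend on $\lambda\ge1$. Let $M=K^{1/2}$, with symbol $m$. The function $(\lambda^2+|\omega|^2)^{1/2}$ is $1$-Lipschitz and at least $\lambda$. Therefore

$$\Big|\frac{m(\omega)}{m(\omega')}-1\Big|\le\Big(1+\frac{|\omega-\omega'|}{\lambda}\Big)^{\alpha+1}-1\le\frac{(1+|\omega-\omega'|)^{\alpha+1}}{\lambda}.$$

For a smooth function $b$, the operator $MbM^{-1}-b$ has Fourier matrix $\hat b(\omega-\omega')\,(m(\omega)/m(\omega')-1)$. By the inequalities of Peetre and Young, its norm on $H^t$ is at most $C_{b,t}/\lambda$.

Since $M$ commutes with derivatives, conjugation by $M$ changes both $D:H^2\to H^1$ and $DpD^*D:H^2\to H^{-1}$ by $O(1/\lambda)$ in norm. With $v=Mu\in H^2$, we obtain

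$$\langle pD^*Du,Au\rangle=\langle MDpD^*DM^{-1}v,\,MDM^{-1}v\rangle\ge\int p\,(D^*Dv)^2\,dx-\frac C\lambda\|v\|_2^2 .$$

Recall that $\|\cdot\|_2$ is the $H^2$ norm. The operator $D^*D$ equals $-\Delta$ plus lower-order terms, and its kernel is spanned by $p$. As in Lemma A.1(i), $\|D^*Dv\|_{L^2}\gtrsim\|v\|_2$ for $v$ of mean zero. The right side is thus positive for large $\lambda$.

For uniform $p$, the form equals $\sum_\omega|\omega|^4(\lambda^2+|\omega|^2)^{-\alpha-1}|\hat u|^2$, which is positive for every $\lambda>0$. ∎

*Proof of Theorem 4.5.* We claim that every stable point with sufficiently small $\tau$ has $\mathcal L\le\delta_0$. Otherwise, take a sequence of stable points with $\tau\to0$, $\mathcal L>\delta_0$ and $\mu\to\mu_\infty$ weakly. Then $q\to\mu_\infty$ weakly as well. Since $k_p$ is $C^2$, we have $\psi\to A\mu_\infty$ in $C^2$.

Lemma A.2(i) gives $\int\mathcal A\psi\,d\mu\ge-C/n$. Passing to the limit with $u=\mu_\infty-p\in H^{-r}$,

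$$0\le\int\mathcal A(A\mu_\infty)\,d\mu_\infty=-\langle pD^*Du,Au\rangle .$$

Lemma A.6 gives $\mu_\infty=p$. Hence $\mathcal L=\iint k_p\,dq\,dq\to0$, a contradiction.

Theorem 4.4 now covers small $\tau$. When $\tau$ is bounded below, use Lemma A.3 with $h=1$. ∎

### A.4 Proof of Proposition 4.6

Let $J=\lceil(9n\|p\|_{L^2}^2)^{1/d}\rceil$ and $\Omega=\{\omega:|\omega|_\infty<2\pi J\}$. The product Fejér kernel $F$ of order $J$ is nonnegative and has $F(0)=J^d$. Its Fourier coefficients lie in $[0,1]$ and are supported on $\Omega$. Hence

$$\sum_{\omega\in\Omega}|\hat\mu(\omega)|^2\ge\frac1{n^2}\sum_{i,j}F(m_i-m_j)\ge\frac{J^d}n\ge9\|p\|_{L^2}^2 .$$

Write $\hat G(\omega)=e^{-\sigma^2|\omega|^2/2}$. Since $\sigma\le n^{-1/d}$, we have $\hat G\ge c>0$ on $\Omega$. By dominated convergence, $\|\hat p/\hat G\|_{\ell^2(\Omega)}\le2\|p\|_{L^2}$ for large $n$, uniformly over these $\sigma$. Thus

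$$\|\hat\rho\|_{\ell^2(\Omega)}\ge c\,\|\hat\mu-\hat p/\hat G\|_{\ell^2(\Omega)}\ge c\,\|p\|_{L^2}.$$

Lemma A.1(i) gives $\mathcal L\gtrsim J^{-2\alpha}\asymp n^{-2\alpha/d}$. ∎

### A.5 Proof of Theorem 4.8

Constants may now depend on $\theta$. We may assume that $n$ is large, since for each $n$ the ratio $q/p$ is bounded uniformly in $\phi$. Call a quantity *negligible* if it is $O(n^{-c})$ for every $c$.

By Theorem 4.5, the point is $h$-regular for some $h\in[\sigma,C\sigma]$. Set

$$X=\|\rho\|_{-r},\qquad U=\frac{h^r}{nh^d},\qquad Y=X+U .$$

Then $\|w\|_{\alpha+1}\lesssim X$ and $e_n\le\min\{h^\alpha Y,h^2Y^2\}$. Negligible quantities are $O(hY)$.

Applying (3) to $\nabla\psi$ gives $\|\nabla\psi\|_{L^2}\lesssim h^\alpha Y$. Lemma A.1 and (2), with frequencies split at $1/h$, then give

$$\|\rho\|_{-\alpha}\lesssim hY,\qquad h^d\sum_{Q\in\mathcal Q_h}\sup_Q|\Delta\psi|^2\lesssim h^{2r}Y^2 .\tag{9}$$

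We bound $I=-\int\Delta\psi\,d\mu$ from both sides.

*Upper bound.* Put $a_i=-\Delta\psi(m_i)-d\,e_n$ and $t_j=Cn^{-1}h^{2r-d}2^{-2\ell j}$. By Lemma A.2(ii), each cube of side $2^{-j}h$ contains at most $N_0$ means with $a_i>t_j$. Sort the positive $a_i$ according to whether $a_i>t_0$ or $t_{j+1}<a_i\le t_j$. This gives

$$\sum_ia_i\le N_0\sum_{Q\in\mathcal Q_h}\sup_Q|\Delta\psi|+N_0\sum_{j\ge0}t_j\,h^{-d}2^{(j+1)d}.$$

The series converges because $2\ell>d$. By (9) and the Cauchy–Schwarz inequality,

$$I\le C(UY+U^2+e_n).\tag{10}$$

*Lower bound.* We have $I=\langle-\Delta\rho,A\rho\rangle+\langle\nabla p,\nabla w\rangle$. By Lemma A.1(ii) and (9),

$$\langle-\Delta\rho,A\rho\rangle=\langle(-\Delta)^{-r}\rho,\rho+E\rho\rangle\ge X^2-ChY^2 .$$

For the second term, let $\tilde p$ have Fourier coefficients $\hat p/\hat G$ for $|\omega|\le1/\sigma$ and zero elsewhere. Then $\tilde p\to p$ in $C^\infty$, and $G\tilde p-p$ is negligible in every Sobolev norm. For large $n$, the field $b=\nabla\log\tilde p$ is therefore uniformly bounded in each $C^j$. With $v=\mu-\tilde p$,

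$$G(b\mu)=\nabla G\tilde p+G(bv),\qquad \langle G(b\mu),\nabla w\rangle=\int b\cdot\nabla\psi\,d\mu=O(e_n).\tag{11}$$

The Fourier coefficient of $G(bv)$ at $\omega$ is $\sum_{\omega'}\hat b(\omega')\hat G(\omega)\hat v(\omega-\omega')$, and $|\hat v|\lesssim1$. The terms with $|\omega'|>\sigma^{-1/2}$ or $|\omega|>\sigma^{-3/2}$ are negligible in $H^{-\alpha}$. All other terms satisfy $\hat G(\omega)\le e^{3/2}\hat G(\omega-\omega')$. The inequalities of Peetre and Young give

$$\|G(bv)\|_{-\alpha}\lesssim\|Gv\|_{-\alpha}+\text{negligible}\lesssim hY ,$$

where the last step uses (9) and the fact that $Gv-\rho$ is negligible. Since $\|\nabla w\|_\alpha\lesssim X$, (11) implies $|\langle\nabla p,\nabla w\rangle|\lesssim hY^2$.

Combining these bounds with (10) gives $X^2\lesssim hY^2+UY+U^2$. For large $n$, it follows that $X\lesssim U$.

Finally, the part of $\rho$ above frequency $\sigma^{-1-d/(2r)}$ is negligible in $L^2$, by the Gaussian decay of $\hat q$ and the smoothness of $p$. Hence

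$$\mathrm{KL}(q\|p)\le\int\frac{\rho^2}p\,dx\lesssim\sigma^{-2r-d}X^2+\text{negligible}\lesssim n^{-2}\sigma^{-3d}=n^{-2+3d\theta}.\qquad∎$$

### A.6 Proof of Theorem 4.9

We use the perturbed SGD theorem of Jin et al. (2021), specialized to bounded gradient noise. Let $F:\mathbb R^N\to\mathbb R$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, with $F(\phi_0)-\inf F\le F_0$. Suppose that an unbiased gradient estimator has error at most $B$. For $0<\varepsilon\le L_1^2/L_2$, there are a step size and a noise level with the following property. With probability at least $1-\delta$, perturbed SGD visits a point with $\|\nabla F\|\le\varepsilon$ and $\nabla^2F\succeq-\sqrt{L_2\varepsilon}\,I$ within

$$\tilde O\big(L_1F_0\,\varepsilon^{-2}(1+NB^2\varepsilon^{-2})\big)$$

iterations. Here $\tilde O$ hides powers of logarithms of the parameters and of $1/\delta$.

The loss is an average of the functions $k_{p,\sigma}(m_i,m_j)$. Their derivatives up to order two are bounded by a constant, and their third derivatives are $O(1/\sigma)$. We may therefore take $F_0=L_1=C\ge1$ and $L_2=C/\sigma$.

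The series defining $g_\sigma$ gives $|\nabla\log g_\sigma|\lesssim\sigma^{-2}$. The estimator in Algorithm 1 is thus bounded by $C\sigma^{-4}$, and it is unbiased by (1).

Take $N=nd$ and $\varepsilon=\varepsilon_n^2/L_2$. The point visited is then stable. Since $\sigma\ge n^{-1/d}$, the iteration bound is polynomial in $n$ and $\log(2/\delta)$. The remaining claims follow from Theorem 4.5, Corollary 4.7 and Theorem 4.8. ∎

### A.7 Proofs of Proposition 4.10 and Corollary 4.11

*Proof of Proposition 4.10.* Let

$$p(x)\propto\exp\Big(-\frac{b}{4\pi^2}\sum_{j=1}^d\cos2\pi x_j\Big),$$

so that $s_p(0)=0$ and $\nabla s_p(0)=bI$. Put all means at $0$, and write $k(x)=k(x,0)$. When $\sigma=0$,

$$\psi=-s_p\cdot\nabla k-\Delta k,\qquad \nabla^2\psi(0)=-2b\,\nabla^2k(0)-\nabla^2\Delta k(0),\qquad \mathcal L=-\Delta k(0)>0 .$$

Since $\nabla^2k(0)\prec0$, a large $b$ makes $\nabla^2\psi(0)\succ0$. These quantities do not depend on $n$, and both strict inequalities persist for small $\sigma$ by continuity.

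The function $\psi$ is even, so $\nabla\mathcal L=0$. The second term of (4) is nonnegative, so $\nabla^2\mathcal L\succ0$. ∎

*Proof of Corollary 4.11.* Let $Su=u-(\int u)\,p$, and replace $A$ by $S^*(\lambda^2-\Delta)^{-\alpha}S$. Then $\langle q,Aq\rangle$ is the squared MMD, $Ap=0$, and the integral kernel of $A$ is $C^2$.

Both $S-I$ and $S^*-I$ are smoothing, so Lemma A.1 holds. The proofs of Theorem 4.4 and Proposition 4.6 use no other property of the loss.

For uniform $p$ and nonzero $u\in H^{-r}$ of mean zero,

$$\langle-\Delta u,Au\rangle=\sum_\omega|\omega|^2(\lambda^2+|\omega|^2)^{-\alpha}|\hat u(\omega)|^2>0 .$$

This replaces Lemma A.6 in the proof of Theorem 4.5. ∎
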